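# The price of immunity to cluster-induced target shift in high-dimensional variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustered data, a covariate may be selected only because its cluster means resemble the unobserved cluster effects. Discarding all between-cluster variation prevents this, but wastes information when the effects are exogenous. We determine how strong the signals must be for a selector to avoid false selections under arbitrary cluster effects and also recover the support under a working model. In the Gaussian linear model with $s$ active variables among $p$ weakly correlated covariates, and with exogenous random intercepts as the working model, the sharp threshold is
$$\max\left\{\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt{J_W+J_B}},\ \sqrt{\frac{2\log s}{J_W}}\right\},$$
where $J_W$ and $J_B$ are the within- and between-cluster information. It is attained in polynomial time. Immunity therefore has no first-order cost whenever a quarter of the information lies within clusters, and the gain over fixed-effects selection can be unbounded. We also find the price when some false selections are tolerated. If a fixed fraction is tolerated, a squared within-cluster signal-to-noise ratio of order $s^{-1/2}$ is critical. Discoveries can then be certified as mostly structural although none can be tested individually.

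## 1 Introduction

When observations are grouped by patient, family or region, a regression coefficient can be learned from comparisons within clusters and from comparisons between them. Only the first kind is protected against unobserved cluster effects. Ye et al. (2026) showed how the second kind misleads a high-dimensional selector. The marginal-model LASSO builds a proxy for the cluster effects out of inactive covariates, and the resulting *target shift* makes those covariates appear active. Their remedy, the Synthetic Heterogeneous-Effects LASSO (SHEL), adds a separately penalized dictionary of cluster-level summaries. Unlike a fixed-effects analysis, it keeps the between-cluster comparisons in the fit. This suggests a question: how much between-cluster information can any selector retain if it must be immune to target shift, whatever the cluster effects are?

Existing methods lie on both sides of this question. Random-effects methods use all the information but rely on exogeneity. The LASSO applied to within-cluster deviations (Belloni et al., 2016) allows arbitrary effects but uses none of the between-cluster information. Choosing between the two models by a Hausman test does not preserve size, even for one coefficient (Guggenberger, 2010).

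The closest earlier work is in family-based genetic studies. There, between-family statistics are used to screen or weight within-family tests (Van Steen et al., 2005; Ionita-Laza et al., 2007; see Laird and Lange, 2009). That literature shows that possibly confounded information can be used safely. To our knowledge, the limit of what it can achieve has not been determined. Sharp recovery thresholds are known when there is no robustness requirement (Genovese et al., 2012; Butucea et al., 2018), and external information is known to relax the conditions for consistent selection (Rognon-Vael et al., 2025).

We show that, for every design, the problem separates into *selecting* a set while trusting the working model and *confirming* one prespecified set without trusting it. Both tasks can use the same observations, with no correction for the number of candidate sets. We then solve the confirmation problem. It requires a squared within-cluster signal-to-noise ratio of $2\log s$, regardless of $p$. By comparison, every fixed-effects selector requires $(\sqrt{2\log p}+\sqrt{2\log s})^2$, and every Bonferroni rule weighted by between-cluster data requires at least $8\log s$.

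When $r$ false selections are tolerated, the requirement follows the sparse detection boundary of Ingster (1997) and Donoho and Jin (2004) for $r$ below $\sqrt s$. Above $\sqrt s$ it becomes polynomially small, and its exponent changes in steps as the between-cluster information grows.

Section 2 formulates the problem and gives the separation theorem. Section 3 derives the thresholds, and Section 4 discusses limitations. All proofs are in the supplementary material.

## 2 Shift-proof selection

### 2.1 Model and notation

There are $m$ clusters of sizes $n_1,\dots,n_m$, with total size $N$. Singleton clusters are allowed. We use the linear model of Ye et al. (2026) with Gaussian errors,
$$Y=X\beta+D\alpha+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_N). \tag{1}$$
Here $X\in\mathbb R^{N\times p}$ is fixed, $D$ is the cluster-indicator matrix, and $\sigma$ is known. Let $\bar X\in\mathbb R^{m\times p}$ and $\bar Y\in\mathbb R^m$ contain the cluster means. Let $\Xi=X-D\bar X$ contain the within-cluster deviations, so that $\Xi^\top D=0$. For every $h\in\mathbb R^p$,
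$$X(\beta+h)+D(\alpha-\bar Xh)=X\beta+D\alpha+\Xi h. \tag{2}$$
Thus a shift $h$ of the target can be hidden in the cluster effects, apart from its within-cluster leakage $\Xi h$.

Fix integers $0\le r<s\le k\le p$. The *full model* $\mathcal V$ consists of (1) with $\|\beta\|_0\le k$ and arbitrary $\alpha\in\mathbb R^m$. Since $X$ is fixed, this permits any dependence of the effects on the covariates.

In the *working model* $\mathcal W(b)$, the vector $\beta$ has $s$ nonzero entries, each of magnitude at least $b$. The effects satisfy $\alpha\sim N(a,\tau^2I_m)$ independently of $\epsilon$, where $\tau\ge0$ is known and $a$ belongs to a given nonempty cone $\mathcal A$. The covariance of $Y$ is then $V=\sigma^2I_N+\tau^2DD^\top$. The choice $\mathcal A=\{0\}$ gives exogenous random intercepts. The choice $\mathcal A=\{\bar X\gamma:\|\gamma\|_0\le M_2\}$ gives the sparse synthetic approximation behind SHEL, with a Gaussian remainder.

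A set $S$ is *contaminated* if $|S\setminus\operatorname{supp}\beta|>r$. For a possibly randomized selector $\hat M$, define
$$\mathrm{FS}(\hat M)=\sup_{\mathcal V}P(\hat M\text{ is contaminated}),\qquad \mathrm{Err}_b(\hat M)=\sup_{\mathcal W(b)}P(\hat M\ne\operatorname{supp}\beta).$$
We call a sequence of selectors *shift-proof* if $\mathrm{FS}\to0$. For $r=0$, this is family-wise error control under arbitrary cluster effects. Our object of study is
$$R(b)=\inf_{\hat M}\{\mathrm{FS}(\hat M)+\mathrm{Err}_b(\hat M)\}.$$
The empty selector shows that $R(b)\le1$.

### 2.2 Separation of selection and confirmation

The *selection risk* $R_{\rm sel}(b)=\inf_{\hat M}\mathrm{Err}_b(\hat M)$ ignores robustness. The *confirmation risk* concerns a set proposed in advance:
$$R_{\rm con}(b)=\max_{|S|=s}\ \inf_{\psi_S}\Big\{\sup_{\mathcal V:\ S\text{ contaminated}}E\psi_S+\sup_{\mathcal W(b):\ \operatorname{supp}\beta=S}E(1-\psi_S)\Big\}.$$
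Here $\psi_S(Y)\in[0,1]$ is the probability of accepting $S$.

A base selector $\hat M_0$ and a family of tests $\psi_S$ can be combined as follows. Fix $\rho\in(0,1)$ and draw independent standard Gaussian vectors $Z_1,Z_2\in\mathbb R^N$ and $U\in\mathbb R^m$. Form
$$Y^{(t)}=\sqrt\rho\,Y+\sqrt{1-\rho}\,(\sigma Z_t+\tau DU),\qquad t=1,2. \tag{3}$$
Run $\hat M_0$ on both copies, with the same internal randomization. If both runs return the same set $S$ of size $s$, and $\psi_S(Y)$ accepts, report $S$. Otherwise report the empty set.

**Theorem 1.** *For every design, cone $\mathcal A$, tolerance $r$ and $\rho\in(0,1)$:*

(I) $R(b)\ge\max\{R_{\rm sel}(b),R_{\rm con}(b)\}$;

(II) $R(b)\le 2R_{\rm sel}(\sqrt\rho\,b)+R_{\rm con}(b)+R_{\rm con}(b)^{(1-\rho)/(1+\rho)}$.

Since $\rho$ may be close to one, shift-proof recovery is only as hard, to first order, as the harder of the two tasks. Sample splitting would divide the information between the tasks. Here confirmation uses all of it and selection uses almost all of it. The base selector is arbitrary, so it may be SHEL or its iterative version.

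Reporting a selection only when it is stable is a familiar idea (Meinshausen and Bühlmann, 2010; Thakurta and Smith, 2013), as is inference based on stability (Zrnic and Jordan, 2023). Our proof adapts the hypercontractive bound on agreement probabilities of Bogdanov and Mossel (2011).

## 3 Theoretical properties

### 3.1 Regularity conditions

We consider sequences of problems with $s\to\infty$ and $s\le p/2$. The letter $C$ denotes constants that do not change along the sequence. All three risks are nonincreasing in $b$. A risk *has threshold* $b^*$ if, for each fixed $\eta\in(0,1)$, it tends to $0$ at $(1+\eta)b^*$ and to $1$ at $(1-\eta)b^*$.

Write $d=N-m$, $\hat\Sigma=\Xi^\top\Xi/d$ and $J_W=d/\sigma^2$. Let $\|\cdot\|_{\max}$ denote the largest absolute entry of a matrix.

**(C1)** *Within-cluster design.* There is a positive definite matrix $\Theta$ with unit diagonal, each column of which has at most $k-s+1$ nonzero entries and $\ell_1$ norm at most $C$, such that
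$$\|\Theta^{-1}\|_{\max}\le C,\qquad \|\hat\Sigma-\Theta^{-1}\|_{\max}\le C\sqrt{\log p/d}.$$
Moreover, $k\log p=o(\sqrt d)$.

**(C2)** *Exogenous working model and weak correlation.* We have $\mathcal A=\{0\}$ and $\Theta=I_p$. For some $J=J_W+J_B$ with $J_B\ge0$,
$$\|J^{-1}X^\top V^{-1}X-I_p\|_{\max}=o(1/s).$$

**(C3)** *Stronger sparsity.* $\sqrt s\,k\log p=o(\sqrt d)$.

Condition (C1) is of the kind used for debiased inference, and its unit diagonal fixes the units of the covariates. It places no restriction on the cluster means. The matrix $\Theta$ concerns only the observed design and is treated as given. Condition (C2) is used to evaluate the selection risk, and (C3) is used only in Section 3.3.

For example, let $X_{ij}$ be the sum of a $N(0,vI_p)$ cluster component and an independent $N(0,I_p)$ individual component. Suppose that cluster sizes are bounded, that $v,\sigma,\tau$ are fixed, and that $k\log p=o(\sqrt d)$. By Bernstein's inequality, the design bounds in (C1) and (C2) then hold with probability tending to one, with
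$$J_B=\sum_{i=1}^m\frac{v+1/n_i}{\tau^2+\sigma^2/n_i}.$$
If almost all clusters are singletons, as in a large cohort containing a few sibling pairs, then $J_W=o(J)$.

### 3.2 The threshold with no false selections

For a design $A$ and response $y$, let $\hat\theta$ minimize $\frac12\|y-A\theta\|_2^2+\lambda\|\theta\|_1$ with $\lambda=4(\|A^\top A\|_{\max}\log p)^{1/2}$. The debiased LASSO (Zhang and Zhang, 2014; van de Geer et al., 2014) is
$$T(A,y)=\hat\theta+\Theta A^\top(y-A\hat\theta).$$
We use its within-cluster and generalized least squares versions,
$$T^W=T(\Xi/\sqrt d,\ Y/\sigma),\qquad T^G=T(V^{-1/2}X/\sqrt J,\ V^{-1/2}Y).$$

**Theorem 2.** *Let $r=0$ and assume (C1). For any cluster means and any cone $\mathcal A$:*

(I) *$R_{\rm con}$ has threshold $\sqrt{2\log s/J_W}$. It is attained by $\psi_S=1\{\min_{l\in S}|T^W_l|>z\}$, for any $z\to\infty$ with $z=o(\sqrt{\log s})$.*

(II) *If $R_{\rm sel}$ has threshold $b_{\rm sel}$, then $R$ has threshold $\max\{b_{\rm sel},\sqrt{2\log s/J_W}\}$.*

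The test is an intersection–union test (Berger, 1982), so its critical value may grow arbitrarily slowly. The lower bound applies even if the between-cluster data determine $\beta$ with arbitrary precision under the working model.

To make the threshold explicit, put
$$b_{\rm RE}=\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt{J}},\qquad b_{\rm FE}=\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt{J_W}}.$$

**Corollary 1.** *Let $r=0$ and assume (C1) and (C2). Then $R_{\rm sel}$ has threshold $b_{\rm RE}$, and $R$ has threshold*
$$b_0=\max\Big\{b_{\rm RE},\ \sqrt{2\log s/J_W}\Big\}.$$
*The latter is attained by the procedure of Section 2.2, with thresholding of $T^G$ as the base selector.*

The optimal procedure needs three LASSO fits. Immunity has no first-order cost, in the sense that $b_0=b_{\rm RE}$, exactly when
$$\frac{J_W}{J}\ge\left(\frac{\sqrt{\log s}}{\sqrt{\log p}+\sqrt{\log s}}\right)^2.$$
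The right side never exceeds $1/4$, and it tends to zero when $s=p^{o(1)}$. The next result compares $b_0$ with the two existing robust strategies. We write $\bar\Phi$ for the standard Gaussian tail function.

**Proposition 1.** *Assume (C1) and (C2).*

(I) *Among selectors that use $Y$ only through its within-cluster deviations, the smallest $\mathrm{Err}_b$ has threshold $b_{\rm FE}$.*

(II) *Suppose that $l$ is selected when $2\bar\Phi(|T^W_l|)\le\omega_l$, where the weights $\omega_l\ge0$ are functions of $(X,\bar Y)$ with $\sum_l\omega_l\le1$. If $b\le2(1-\eta)\sqrt{2\log s/J_W}$ for a fixed $\eta\in(0,1)$, then $\mathrm{Err}_b\to1$.*

The gain over the best fixed-effects selector is
$$\frac{b_{\rm FE}^2}{b_0^2}=\min\Big\{\frac{J}{J_W},\ \Big(1+\sqrt{\log p/\log s}\Big)^2\Big\},$$
which can be unbounded. Nothing need be lost when the working model fails. The union of our selection with the optimal fixed-effects selection is still shift-proof and still attains $b_0$. It also recovers every $s$-sparse support above $b_{\rm FE}$, for every $\alpha$.

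### 3.3 Tolerating false selections

We now let $r$ grow. Define
$$\Lambda(\nu)=\begin{cases}2(1-\sqrt\nu)^2,&0\le\nu\le1/4,\\ 1-2\nu,&1/4<\nu<1/2.\end{cases}$$

**Theorem 3.** *Assume (C1)–(C3), and let $r+1=s^{\nu+o(1)}$ with $0\le\nu<1/2$. If $\nu>1/4$, assume also that $J_W=o(J)$. Then $R$ has threshold*
$$\max\Big\{b_{\rm RE},\ \sqrt{\Lambda(\nu)\log s/J_W}\Big\}.$$

The lower bound follows from the Ingster–Donoho–Jin boundary. The upper bound does not, because the active coefficients are unknown and their between-cluster estimates are noisy. This noise inflates the tail counts on which the usual detection tests rely. For $\nu>1/4$ we suppress it with a Hermite polynomial of logarithmic degree.

**Theorem 4.** *Assume (C1)–(C3), and let $b\ge(1+\eta)b_{\rm RE}$ for a fixed $\eta>0$. Consider either of the following cases.*

(I) *$r=\lfloor qs\rfloor$ for a fixed $q\in(0,1)$. Put $\ell=1$.*

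(II) *$r=\lfloor s^\nu\rfloor$ for a fixed $\nu\in[1/2,1)$, $\tau\ge\sigma/C$, and $b^2J=s^{\kappa+o(1)}$ for a fixed $\kappa>0$ such that $(1-\nu)/\kappa$ is not an integer. Put $\ell=\lceil(1-\nu)/\kappa\rceil$.*

*Then $R(b)\to0$ if $r(b^2J_W)^\ell/\sqrt s\to\infty$, and $R(b)\to1$ if $r(b^2J_W)^\ell/\sqrt s\to0$.*

In case (I), shift-proof recovery is possible when $s^{-1/2}\ll b^2J_W\ll1$. In that range, (2) shows that any test of one coefficient that is valid for all $\alpha$ has asymptotically no more power than its level against a signal of size $b$.

Case (II) shows that possibly confounded data can help with confirmation as well as selection. Each time $\kappa$ crosses one of the values $(1-\nu)/n$, $n=1,2,\dots$, the integer $\ell$ drops by one. For $\nu>1/2$, the required within-cluster signal then falls by a polynomial factor. The reason is that endogenous effects can imitate the uncertainty of the between-cluster estimates through the first $2\ell-1$ moments, but no further.

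Hermite statistics and moment matching are standard tools in functional estimation and in testing approximate hypotheses (Ingster, 2001; Cai and Low, 2011). Table 1 collects the results.

**Table 1.** Within-cluster signal needed for shift-proof recovery when $b$ is above $b_{\rm RE}$, under the conditions of Corollary 1 and Theorems 3 and 4.

| False selections tolerated | Critical value of $b^2J_W$ |
|---|---|
| none | $2\log s$ |
| $s^\nu$, $0<\nu\le1/4$ | $2(1-\sqrt\nu)^2\log s$ |
| $s^\nu$, $1/4<\nu<1/2$ | $(1-2\nu)\log s$ |
| $s^\nu$, $1/2\le\nu<1$ | of order $s^{-(\nu-1/2)/\ell}$ |
| $qs$ | of order $s^{-1/2}$ |

## 4 Discussion

Protection against target shift does not require giving up between-cluster information. That information can carry the search among $p$ covariates, and the within-cluster data need only confirm the $s$ covariates found. We have determined the cost of this confirmation and shown that it is the only additional cost.

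*Unresolved ranges.* For $1/4<\nu<1/2$ with $J_W/J$ bounded away from zero, the lower bound of Theorem 3 holds, but we have not shown that it is always attained. Theorem 4(II) does not cover $\kappa=0$ or the boundaries between steps.

*Finite samples.* Theorem 1 is nonasymptotic, whereas the thresholds are first-order limits. Taking $\rho$ near one calls for a small confirmation level, so the limits may be approached slowly. We have not studied the procedure numerically.

*Other models.* The proofs use Gaussian errors and known variance components, and the tests of Section 3.3 use $b$. Identity (2) does not remove the intercepts from a nonlinear likelihood, so thresholds for generalized linear models would need further arguments.

# Supplementary Material

## A Proofs

We write $\phi$ for the standard Gaussian density and TV for total variation distance. All $o(1)$ terms are uniform over the sets $S$ and the parameters under consideration.

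### A.1 Proof of Theorem 1

Clearly $R\ge R_{\rm sel}$. For any selector $\hat M$, the test $\psi_S=P(\hat M=S\mid Y)$ has errors at most $\mathrm{FS}(\hat M)$ and $\mathrm{Err}_b(\hat M)$. This proves (I).

For (II), take a base selector with $\mathrm{Err}_{\sqrt\rho b}(\hat M_0)\le\delta_0$, and tests whose two errors sum to at most $\delta$. Let $\hat M$ be the combined selector. Under $\mathcal W(b)$, each copy in (3) has law $N(\sqrt\rho(X\beta+Da),V)$. Since $\mathcal A$ is a cone, this law belongs to $\mathcal W(\sqrt\rho b)$, with the same support. Hence $\mathrm{Err}_b(\hat M)\le2\delta_0+\delta$.

Now fix $(\beta,\alpha)\in\mathcal V$, and condition on $U$ and on the randomization of $\hat M_0$. With $G=\epsilon/\sigma$, there is a fixed vector $y_0$ such that
$$Y^{(t)}=y_0+\sigma(\sqrt\rho\,G+\sqrt{1-\rho}\,Z_t).$$
The sets $B_S=\{g:\hat M_0(y_0+\sigma g)=S\}$ are disjoint. Put $f_S(g)=P(\sqrt\rho\,g+\sqrt{1-\rho}\,Z_1\in B_S)$.

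Nelson's (1973) inequality states that the operator $F\mapsto EF(\sqrt\rho\,\cdot+\sqrt{1-\rho}\,Z_1)$ is a contraction from $L^2$ to $L^{1+1/\rho}$ of the standard Gaussian measure. Therefore $\|f_S\|_{1+1/\rho}^2\le P(G\in B_S)$.

The two runs are independent given $G$. For a contaminated $S$, Hölder's inequality and $0\le\psi_S\le1$ give
$$P(\hat M=S)=E\{f_S(G)^2\psi_S(Y)\}\le\|f_S\|_{1+1/\rho}^2\,(E\psi_S)^{\frac{1-\rho}{1+\rho}}\le P(G\in B_S)\,\delta^{\frac{1-\rho}{1+\rho}}.$$
Summing over $S$ yields $\mathrm{FS}(\hat M)\le\delta^{(1-\rho)/(1+\rho)}$. Letting $\delta_0$ and $\delta$ decrease to their infima completes the proof. ∎

### A.2 Preliminary results

We use two standard facts.

**(F1)** Let $\zeta_1,\dots,\zeta_n$ be centered and jointly Gaussian with variances $1+o(1)$, where $n\to\infty$. The union bound gives $\max|\zeta_l|\le(1+o_p(1))\sqrt{2\log n}$. If the correlations also tend to zero uniformly, Slepian's inequality gives $\max\zeta_l=(1+o_p(1))\sqrt{2\log n}$.

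**(F2)** Let $P_0$ be a mixture of laws in $\mathcal W(b)$ with support $S$. Let $P_1$ be a mixture of laws in $\mathcal V$ under which $S$ is contaminated with prior probability $1-o(1)$. Then $R_{\rm con}(b)\ge1-\mathrm{TV}(P_0,P_1)-o(1)$.

The next two lemmas are known in similar forms (van de Geer et al., 2014; Genovese et al., 2012). We include proofs under our conditions.

**Lemma 1.** *Let $y\sim N(A\theta,I)$, where $\theta\in\mathbb R^p$ and $\|\theta\|_0\le k'$. Put $H=A^\top A$. Suppose that $\|H-\Theta^{-1}\|_{\max}\le\delta$ and $k'\delta\to0$, with $\Theta$ as in (C1). Then*
$$T(A,y)=\theta+\zeta+e,\qquad \zeta=\Theta A^\top(y-A\theta)\sim N(0,\Theta H\Theta),$$
*and $\|e\|_\infty\le Ck'\delta\sqrt{\log p}$ with probability at least $1-2/p$.*

*Proof.* With probability at least $1-2/p$, we have $\|A^\top(y-A\theta)\|_\infty\le\lambda/2$. On this event, the basic inequality for the LASSO shows that $x=\hat\theta-\theta$ satisfies
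$$\|x\|_1\le4\sqrt{k'}\|x\|_2,\qquad x^\top Hx\le3\lambda\sqrt{k'}\|x\|_2.$$
The eigenvalues of $\Theta$ are at most $C$, so $x^\top Hx\ge(C^{-1}-16k'\delta)\|x\|_2^2$. Hence $\|x\|_1\le Ck'\sqrt{\log p}$. Finally, $e=(I-\Theta H)x$ and $\|I-\Theta H\|_{\max}\le C\delta$. ∎

The statistic $T^W$ depends on $Y$ only through $\Xi^\top Y=\Xi^\top(\Xi\beta+\epsilon)$. Lemma 1 therefore gives, uniformly over $\mathcal V$ and with probability at least $1-2/p$,
$$T^W=\sqrt{J_W}\,\beta+\zeta+e,\qquad\|e\|_\infty\le Ck\log p/\sqrt d=o(1). \tag{4}$$
Here $\zeta\sim N(0,K)$ is independent of $\bar Y$, and $K=\Theta\hat\Sigma\Theta$ satisfies $\|K-\Theta\|_{\max}=o(1/s)$.

**Lemma 2.** *Let $y\sim N(A\theta,I)$ with $\|A^\top A-I_p\|_{\max}=o(1/s)$. Suppose that $\theta$ has $s$ nonzero entries, each of magnitude at least $t$. As a function of $t$, the minimax error of support recovery has threshold $t^*=\sqrt{2\log p}+\sqrt{2\log s}$. It is attained by thresholding $T(A,y)$ with $\Theta=I_p$.*

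*Proof.* Lemma 1 gives $\|e\|_\infty=o_p(\sqrt{\log p})$. If $t=(1+\eta)t^*$, then by (F1) the set $\{l:|T_l|>(1+\eta/2)\sqrt{2\log p}\}$ equals the support with probability tending to one.

If $t=(1-\eta)t^*$, put the uniform prior on $\{t1_S:|S|=s\}$. The Bayes rule maximizes the likelihood. Exchanging $l\in S$ for $l'\notin S$ changes the log-likelihood of the true set by
$$t(\zeta_{l'}-\zeta_l)-(1+o(1))t^2.$$
By (F1), the largest value of $\zeta_{l'}-\zeta_l$ is $(1+o_p(1))t^*$. With probability tending to one, the true set is therefore not a maximizer. ∎

### A.3 Proof of Theorem 2

*Upper bound in (I).* If $S$ contains an inactive index, (4) bounds $E\psi_S$ by $o(1)$, because $z\to\infty$. If $S=\operatorname{supp}\beta$ and $b\sqrt{J_W}=(1+\eta)\sqrt{2\log s}$, then (4) and (F1) give
$$\min_{l\in S}|T^W_l|\ge(\eta-o_p(1))\sqrt{2\log s}.$$
This exceeds $z$ with probability tending to one.

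*Lower bound in (I).* Let $\mu=b\sqrt{J_W}=(1-\eta)\sqrt{2\log s}$. Fix $S$ and $a\in\mathcal A$, and let $P_0$ be the working law with $\beta=b1_S$. For $l\in S$, apply (2) with $h=-b\Theta_l$, where $\Theta_l$ is the $l$th column of $\Theta$. The vector $\beta+h$ is $k$-sparse and its $l$th entry is zero. Thus
$$P^{(l)}=N(X\beta+Da-b\,\Xi\Theta_l,\ V)$$
is a mixture of laws in $\mathcal V$ under which $S$ is contaminated. Since $V^{-1}\Xi=\Xi/\sigma^2$, its likelihood ratio with respect to $P_0$ is
$$L_l=\exp(-\mu\zeta_l-\mu^2K_{ll}/2),$$
where $\zeta\sim N(0,K)$ under $P_0$.

The absolute row sums of $K_{SS}$ are bounded. Each row therefore has at most $C\log^2s$ entries of magnitude above $\log^{-2}s$. A greedy choice gives $S'\subseteq S$ with $|S'|=s^{1-o(1)}$ and $|K_{ll'}|\le\log^{-2}s$ for distinct $l,l'\in S'$.

Put $\tilde L_l=L_l1\{L_l\le s^{1-\eta}\}$. Under $P^{(l)}$, the variable $\log L_l$ is Gaussian with mean $\{(1-\eta)^2+o(1)\}\log s$ and variance $O(\log s)$. Hence $E_0\tilde L_l\to1$. For distinct $l,l'\in S'$,
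$$E_0\tilde L_l^2\le s^{1-\eta}=o(|S'|),\qquad E_0\tilde L_l\tilde L_{l'}\le e^{\mu^2K_{ll'}}\le e^{2/\log s}.$$
The average of $\tilde L_l$ over $S'$ thus tends to one in $L^2(P_0)$, and the average of $L_l$ tends to one in $L^1(P_0)$. Now apply (F2) to the uniform mixture of the $P^{(l)}$, $l\in S'$.

*Part (II).* The lower bound follows from Theorem 1(I). For the upper bound at $1+\eta$ times the stated threshold, apply Theorem 1(II) with a fixed $\rho<1$ such that $\sqrt\rho\,(1+\eta)>1$. ∎

### A.4 Proofs of Corollary 1 and Proposition 1

Apply Lemma 2 with $A=V^{-1/2}X/\sqrt J$, $y=V^{-1/2}Y$ and $\theta=\sqrt J\beta$. This shows that $R_{\rm sel}$ has threshold $b_{\rm RE}$, and Corollary 1 follows from Theorem 2.

The within-cluster deviations follow a Gaussian linear model on the orthogonal complement of the columns of $D$. Lemma 2 with $A=\Xi/\sqrt d$ and $\theta=\sqrt{J_W}\beta$ gives Proposition 1(I). By (4) and (F1), the thresholding rule that attains this bound is shift-proof.

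For Proposition 1(II), take $\beta$ constant on $S$ with $\sqrt{J_W}\beta_l=2(1-\eta)\sqrt{2\log s}$, and condition on $\bar Y$. At least $s/2$ indices in $S$ have $\omega_l\le2/s$. Each of them is selected only if $|T^W_l|\ge(1-o(1))\sqrt{2\log s}$. By (4) and (F1), the smallest $T^W_l$ among them is $(1-2\eta+o_p(1))\sqrt{2\log s}$. Since $|1-2\eta|<1$, that index is missed with probability tending to one. ∎

### A.5 Reduction to a sequence model

In the remaining proofs we assume (C1)–(C3). Put
$$w=J_W/J,\qquad \Omega=\operatorname{diag}\{(\tau^2+\sigma^2/n_i)^{-1}\},\qquad F=\bar X_S^\top\Omega\bar X_S.$$
We have $X^\top V^{-1}X=J_W\hat\Sigma+\bar X^\top\Omega\bar X$. Consequently, for $|S|\le s$,
$$\|\hat\Sigma_{SS}-I\|_{\rm op}\le Cs\sqrt{\log p/d}=o(1),\qquad\|F/J-(1-w)I\|_{\rm op}=o(1). \tag{5}$$

**Lemma 3.** *Suppose that $w\le1/4$. There is a deterministic sequence $c_*\to1$ with the following property. For each $S$ of size $s$ there are statistics $\tilde T,u\in\mathbb R^s$ such that, with $\theta=c_*\sqrt{J_W}\beta_S$:*

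(a) *Uniformly over $\mathcal V$, the law of $(\tilde T,u)$ is within $o(1)$ in total variation of the law of $(\theta+Z,u)$, where $Z\sim N(0,I_s)$ is independent of $u$.*

(b) *In the working model with support $S$, the vector $u-\theta$ is centered Gaussian. Its coordinate variances are at most a deterministic $\bar w=(1+o(1))w/(1-w)$.*

*Proof.* Let $\delta=C\sqrt s\,k\log p/\sqrt d=o(1)$. Choose $C$ so that $\|\hat\Sigma_{SS}-I\|_{\rm op}\le\delta$, and so that $\|e_S\|_2\le\delta$ on the event in (4). Draw an independent $\xi\sim N(0,(1+2\delta)I-\hat\Sigma_{SS})$, and set
$$c_*=(1+2\delta)^{-1/2},\qquad\tilde T=c_*(T^W_S+\xi),\qquad u=c_*\sqrt{J_W}\,F^{-1}\bar X_S^\top\Omega\bar Y.$$
The covariance of $\xi$ is at least $\delta I$. Given $Y$, deleting $e_S$ from $\tilde T$ therefore changes its law by at most $\|e_S\|_2/\sqrt\delta$ in total variation. The unconditional change is at most $\sqrt\delta+2/p$. The remaining noise $c_*(\zeta_S+\xi)$ is standard Gaussian and independent of $\bar Y$, which proves (a).

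In the working model with support $S$, we have $u\sim N(\theta,c_*^2J_WF^{-1})$. Part (b) follows from (5). ∎

Let $\mathrm{He}_j$ be the monic Hermite polynomial for the weight $\phi$. For a scalar standard Gaussian $Z$,
$$E\,\mathrm{He}_j(t+Z)=t^j,\qquad \operatorname{Var}\mathrm{He}_j(t+Z)=\sum_{i=1}^j\binom ji^2i!\,t^{2(j-i)}. \tag{6}$$

**Lemma 4.** *Fix $c>1$. Let $y_0\in\mathbb R^N$, $V'\in\{V,\sigma^2I_N\}$ and $|S|\le s$. For $t=0,1$, let $P_t$ be the mixture of $N(y_0+\Xi_Sh,V')$ in which the entries of $\sqrt{cJ_W}\,h$ are independent with law $\pi_t$. Let $\pi_t*\phi$ denote the convolution of $\pi_t$ with $N(0,1)$.*

(a) *Eventually, $\mathrm{TV}(P_0,P_1)\le\mathrm{TV}\{(\pi_0*\phi)^{\otimes s},(\pi_1*\phi)^{\otimes s}\}$.*

(b) *Suppose that $\pi_0$ and $\pi_1$ are supported in $[-1,1]$ and that $\pi_0$ has mean zero. Let $m_i$ be the difference of their $i$th moments. If $s\sum_{i\ge1}m_i^2/i!\to0$, then $\mathrm{TV}(P_0,P_1)\to0$.*

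*Proof.* A sufficient statistic for $h$ has law $N(h,(J_W\hat\Sigma_{SS})^{-1})$. By (5), it can be generated by adding independent noise to an observation from $N(h,(cJ_W)^{-1}I)$. This proves (a).

For (b), the two univariate densities differ by $\phi\sum_im_i\mathrm{He}_i/i!$. By Jensen's inequality, the density of $\pi_0*\phi$ is at least $e^{-1/2}\phi$. Their $\chi^2$ divergence is thus at most $e^{1/2}\sum_im_i^2/i!=o(1/s)$. The divergence of the products therefore tends to zero. ∎

*Common setup for the upper bounds.* In Theorems 3 and 4 the upper bounds concern $b\ge(1+\eta)b_{\rm RE}$, so $b^2J\ge8\log s$. Along any subsequence with $w>1/4$ we have $b_0=b_{\rm RE}$. Corollary 1 then gives $R(b)\to0$, since $R$ is nonincreasing in $r$.

We may therefore assume that $w\le1/4$. By Theorem 1 it suffices to prove that $R_{\rm con}(b)\to0$. By Lemma 3 we may compute as if $\tilde T=\theta+Z$. Put
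$$\mu=c_*b\sqrt{J_W},\qquad\mu'=\mu-\sqrt{2\bar w\log s},\qquad v=\theta-u,\qquad\Delta=\tilde T-u=v+Z.$$
Then
$$\frac{\bar w}{\mu^2}\le\frac{4/3+o(1)}{b^2J}, \tag{7}$$
so $\mu'\ge\mu/3$ eventually. In the working model with support $S$, with probability tending to one,
$$\max_l|v_l|\le\sqrt{2\bar w\log s},\qquad\min_l|u_l|\ge\mu',\qquad\operatorname{sign}u=\operatorname{sign}\theta. \tag{8}$$

### A.6 Proof of Theorem 3

*Lower bound.* By Theorem 1(I) and Corollary 1, it suffices to show that $R_{\rm con}(b)\to1$ when $b^2J_W=(1-\eta)^2\Lambda(\nu)\log s$.

We use the following result of Ingster (1997); see also Donoho and Jin (2004). Fix $\nu'\in(0,1/2)$ and $0<x<\Lambda(\nu')$, and put $\pi=s^{\nu'-1}$. Then
$$\mathrm{TV}\Big[N(0,1)^{\otimes s},\ \big\{(1-\pi)N(0,1)+\pi N(\sqrt{x\log s},1)\big\}^{\otimes s}\Big]\to0.$$

Take $x=(1+\eta)(1-\eta)^2\Lambda(\nu)$. By continuity, there is $\nu'\in(\nu,1/2)$ with $x<\Lambda(\nu')$. Start from the working law with $\beta=b1_S$, and apply (2) with $h_l=-b$ with probability $\pi$ and $h_l=0$ otherwise, independently for $l\in S$. More than $r$ coefficients vanish with probability tending to one. Lemma 4(a) with $c=1+\eta$, together with (F2), gives the claim.

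*Upper bound for $\nu\le1/4$.* With the convention $\operatorname{sign}0=1$, accept $S$ if
$$\min_l\,\operatorname{sign}(u_l)\,\tilde T_l\ge\mu-\sqrt{2\log s}.$$
In the working model, this holds with probability tending to one by (8) and the union bound.

If $S$ is contaminated, then $r+1$ of the variables $\operatorname{sign}(u_l)\tilde T_l$ are independent standard Gaussians. Their minimum is $-(\sqrt\nu+o_p(1))\sqrt{2\log s}$. Since $\mu\ge(1+\eta-o(1))(1-\sqrt\nu)\sqrt{2\log s}$, the acceptance probability tends to zero.

*Upper bound for $1/4<\nu<1/2$.* Here $\bar w\to0$. Let $j$ be the largest even integer not exceeding $(1+\eta)(1-2\nu)\log s$, so that $\mu'\ge\sqrt j$ eventually. Put
$$\eta'=\frac{\eta(1-2\nu)}4,\qquad L=\sqrt{2(1+\bar w)\log s},\qquad f=\frac{\mathrm{He}_j}{\sqrt{j!}},\qquad Q=\sum_lf(\Delta_l)1\{|\Delta_l|\le L\}.$$
Accept $S$ if $\min_l|u_l|\ge\mu'$, $\max_l|\Delta_l|\le L$ and $Q\le s^{1/2+\eta'}$.

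Condition on $u$ and let $\Gamma=\sum_l\bar\Phi(L-|v_l|)$. We first compute the moments of $Q$ when $\Gamma\le\log s$. The inequality $\phi(x)\le(1+x_+)\bar\Phi(x)$ gives
$$\sum_l\phi(L-|v_l|)\le(1+L)\log s. \tag{9}$$
For $|x|\le L$ we have $\phi(x-v_l)\le\phi(x)\,\phi(L-|v_l|)/\phi(L)$. Since $\int f^2\phi=1$, it follows from (9) that
$$\operatorname{Var}(Q\mid u)\le s^{1+o(1)}. \tag{10}$$

Cramér's inequality states that $|f(x)|\le Ce^{x^2/4}$ with an absolute constant $C$ (Abramowitz and Stegun, 1964, 22.14.17). For $t\ge0$, the function $g_t(x)=e^{x^2/4}\phi(x-t)$ is proportional to $e^{-(x-2t)^2/4}$. Hence
$$\int_{|x|>L}g_t\le Cg_t(L)\quad\text{if }t\le L/2,\qquad\int_{|x|\le L}g_t\le Cg_t(L)\quad\text{if }t>L/2.$$
Combining these bounds with (6), (9) and the evenness of $f$ gives
$$\Big|E(Q\mid u)-\sum_{l:\,|v_l|\le L/2}\frac{v_l^j}{\sqrt{j!}}\Big|\le Ce^{L^2/4}\sum_l\phi(L-|v_l|)\le s^{1/2+o(1)}. \tag{11}$$

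Consider the working model with support $S$. Each $\Delta_l$ is centered Gaussian with variance at most $1+\bar w$, so
$$E\Gamma\le\sum_lP(|\Delta_l|>L)\to0.$$
Thus $\max_l|\Delta_l|\le L$ and $\Gamma\le\log s$ with probability tending to one. On the event (8), the sum on the left of (11) is at most $s(2e\bar w\log s/j)^{j/2}$. This tends to zero because $j\asymp\log s$ and $\bar w\to0$. By (10), (11) and Chebyshev's inequality, the test accepts with probability tending to one.

Now let $S$ be contaminated. We may assume that $\min_l|u_l|\ge\mu'$, since otherwise the test rejects. If $\Gamma>\log s$, then
$$P\big(\max_l|\Delta_l|\le L\mid u\big)\le e^{-\Gamma}\le1/s.$$
If $\Gamma\le\log s$, the number of indices with $|v_l|>L/2$ is at most $\Gamma/\bar\Phi(L/2)\le s^{1/4+o(1)}=o(r)$. Every inactive index has $|v_l|=|u_l|\ge\sqrt j$. By Stirling's formula, the sum on the left of (11) is therefore at least
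$$\frac r2\cdot\frac{j^{j/2}}{\sqrt{j!}}=re^{j/2}s^{o(1)}=s^{1/2+2\eta'+o(1)}.$$
By (10), (11) and Chebyshev's inequality, the test rejects with probability tending to one. ∎

### A.7 Proof of Theorem 4

*Upper bound.* Put $t=r(\mu/3)^{2\ell}$, so that $t/\sqrt s\to\infty$. Accept $S$ if $\min_l|u_l|\ge\mu/3$ and
$$Q=\sum_l\mathrm{He}_{2\ell}(\Delta_l)\le t/2.$$
Let $B=\sum_lv_l^{2\ell}$. By (6),
$$E(Q\mid u)=B,\qquad\operatorname{Var}(Q\mid u)\le C\sum_l(1+v_l^{4\ell-2})\le C(s+B^{2-1/\ell}).$$

If $S$ is contaminated and $\min_l|u_l|\ge\mu/3$, then $B\ge t$. Chebyshev's inequality bounds the acceptance probability by $C(s/t^2+t^{-1/\ell})\to0$.

In the working model with support $S$, Lemma 3(b) and (7) give
$$\frac{EB}{t}\le\frac{Cs\bar w^\ell}{r\mu^{2\ell}}\le\frac{Cs}{r(b^2J)^\ell}\to0.$$
The limit holds in case (I) because $b^2J\to\infty$, and in case (II) because $\nu+\kappa\ell>1$. Hence $Q=o_p(t)$. Together with (8), this shows that the test accepts with probability tending to one.

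*Lower bound in case (I).* The hypothesis is that $s(b^2J_W)^2\to0$. Fix $q'\in(q,1)$. Start from the working law with $\beta=b1_S$, and apply (2) with independent $h_l$, $l\in S$, equal to $-b$ with probability $q'$ and to $bq'/(1-q')$ otherwise. More than $r$ coefficients vanish with probability tending to one.

In Lemma 4, take $c=2$ and let $\pi_0$ be the point mass at zero. Then $m_1=0$ and $|m_i|\le(Cb\sqrt{J_W})^i$, so
$$s\sum_im_i^2/i!\le Cs(b^2J_W)^2\to0.$$
The claim follows from Lemma 4(b), (F2) and Theorem 1(I).

*Lower bound in case (II).* Since $\nu\ge1/2$, the hypothesis implies that $b^2J_W\to0$. Because $\tau\ge\sigma/C$, we have $\Omega\succeq(C\tau^2)^{-1}I$, and (5) gives $\|\bar X_S\|_{\rm op}^2\le C\tau^2J$. Choose $a_0=c_0/\sqrt J$, with a constant $c_0>0$ so small that $a_0^2\bar X_S\bar X_S^\top\preceq\tau^2I_m$. The working effects can then be written as
$$\alpha=a_0\bar X_Sg+\alpha',$$
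where $g\sim N(0,I_s)$ and $\alpha'$ is an independent centered Gaussian vector.

Let $\mathcal U$ be the uniform law on $[-1,1]$. Take $\beta_l=2b+a_0x_l$ for $l\in S$, with independent $x_l\sim\mathcal U$. Since $a_0\le b$ eventually, this defines a mixture $P_0$ of laws in $\mathcal W(b)$. With $z=x+g$,
$$Y=2bX1_S+a_0\Xi_Sx+D(a_0\bar X_Sz+\alpha')+\epsilon. \tag{12}$$
Any other law for $(x,z)$ in (12) gives a mixture of laws in $\mathcal V$, with $\beta_l=2b+a_0x_l$ and $\alpha=a_0\bar X_S(z-x)+\alpha'$.

Under $P_0$, the density of $(x_l,z_l)$ is at least $\phi(2)/2$ on $[-1,1]^2$. Its law can therefore be written as
$$c_1\,\mathcal U\otimes\mathcal U+(1-c_1)\Pi,\qquad c_1=2\phi(2),$$
for some probability measure $\Pi$. We will alter only the first factor of the first component.

Put $M=2b/a_0\asymp\sqrt{b^2J}$ and $\pi=2r/(c_1s)$. Let $P_M$ be the even polynomial of degree at most $2\ell-2$ satisfying
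$$\int_{-1}^1x^{2i}P_M(x)\,dx=2M^{2i},\qquad i=0,\dots,\ell-1.$$
This linear system has a fixed nonsingular Gram matrix, so $\sup_{|x|\le1}|P_M(x)|\le CM^{2\ell-2}$. With $\delta_x$ denoting a point mass, define
$$\mathcal U'=\mathcal U+\pi\big\{\delta_{-M}+\delta_M-P_M(x)1\{|x|\le1\}\,dx\big\}.$$
We have $\pi M^{2\ell-2}=s^{\nu-1+\kappa(\ell-1)+o(1)}\to0$, so $\mathcal U'$ is eventually a probability measure. By construction and symmetry, its moments agree with those of $\mathcal U$ through order $2\ell-1$. For $i\ge2\ell$, the $i$th moments differ by at most $C\pi M^i$.

Let $P_1$ be the law of (12) when the pairs $(x_l,z_l)$ are drawn independently from $c_1\,\mathcal U'\otimes\mathcal U+(1-c_1)\Pi$. Each $\beta_l$, $l\in S$, is now zero with probability $c_1\pi=2r/s$. Thus $S$ is contaminated with probability tending to one.

Condition on the mixture labels, on $z$ and $\alpha'$, and on those $x_l$ that were drawn from $\Pi$. These variables have the same joint law under $P_0$ and $P_1$. The two conditional laws of $Y$ have the form in Lemma 4, with $V'=\sigma^2I_N$ and with $h=a_0x$ on the remaining coordinates. Take $c=2$. The laws $\pi_0$ and $\pi_1$ are then supported in $[-3b\sqrt{J_W},\,3b\sqrt{J_W}]$, and
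$$s\sum_i\frac{m_i^2}{i!}\le Cs\pi^2(b^2J_W)^{2\ell}\le\frac{Cr^2(b^2J_W)^{2\ell}}{s}\to0.$$
This bound does not depend on the conditioning variables, so $\mathrm{TV}(P_0,P_1)\to0$. The claim follows from (F2) and Theorem 1(I). ∎
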